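# A FINITE-DIMENSIONAL OBSTRUCTION TO HÖLDER DIFFERENTIABILITY, WITH APPLICATIONS TO CONVEX-CONCAVE FUNCTIONS AND TO MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that the product of any two infinite-dimensional Banach spaces carries a Lipschitz convex-concave function with no point of Hölder differentiability of exponent greater than $1/3$. The obstruction is finite-dimensional. If $0<r\le1$ and $n\ge(49/r)^4$, some 1-Lipschitz convex-concave function on the product of two $n$-dimensional Euclidean spaces has, at every point of the unit ball, a second difference of step $r$ and size at least $10^{-3}r^{4/3}$. The Borwein–Preiss variational principle shows that the order $r^{4/3}$ is best possible. When each factor is an infinite-dimensional UMD space or superreflexive Banach lattice, we find the critical Hölder exponent to be $1/(p+q-1)$, where $p$ and $q$ are the cotype indices of the duals.

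*Key words and phrases.* Smooth variational principle, saddle functions, Hölder differentiability, cotype, monotone operators, random sign matrices.

**1. Introduction.** The variational principle of Borwein and Preiss [3] produces derivatives together with a rate. If the norm is smooth of power type $1+s$, every continuous convex function has a first order expansion with remainder $O(\|h\|^{1+s})$ at a dense set of points. The case $s=1$ is due to Fabian [5]. Wang [14] has recently proved its converse, and has shown that on $\ell_a$, $2<a<\infty$, continuous convex functions even have second order Fréchet expansions on a dense set.

In [3, Remark 4.2(e)] the conclusion is extended to biconvex functions. We ask how much survives when the function is convex in one variable and *concave* in the other. Qualitatively the two classes behave alike. Generic differentiability theorems for both were obtained by Borwein [2], and the strongest versions known to us are those of Veselý and Zajíček [13]. In a fixed finite dimension no rate is lost either, by Mignot's theorem [10] that maximal monotone operators are differentiable almost everywhere in the interior of their domains. We shall see that a definite loss appears once the dimension is a fixed power of the reciprocal of the scale. It is then inherited by every pair of infinite-dimensional spaces, however smooth their norms.

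In §2 we construct the basic example, as the value of a game. An $\ell_1$ penalty makes both optimal strategies sparse. The payoff contains a sign matrix in which every small set of columns is beaten by some row, and every small set of rows by some column. As a result, one of the players always has an unused coordinate that can be moved a long way at little cost. The sign matrix comes from Erdős's argument for tournaments [4].

In §3 we place the example in Euclidean spaces of polynomial dimension, using a random embedding familiar from compressed sensing [1]. We then place it in arbitrary infinite-dimensional spaces, using the Maurey–Pisier theorem [9]. In §4 we apply the Borwein–Preiss principle to the two variables in turn. The resulting estimates have matching exponents in Euclidean spaces, UMD spaces and superreflexive lattices. We do not decide whether the critical exponent is itself attained. In §5 we transfer the example to monotone operators.

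**2. A rough saddle function.** All spaces are real. The product $X\times Y$ of two Banach spaces is given the maximum norm.

DEFINITION 2.1. (a) A *saddle function* is a continuous real function $f(x,y)$, defined on a product of open convex sets, which is convex in $x$ and concave in $y$.

(b) For a saddle function on $X\times Y$ put
$$\Omega_f(z,r):=\sup|f(z+w)+f(z-w)-2f(z)|,$$
the supremum being over all $w$ of the form $(h,0)$ or $(0,h)$ with $\|w\|=r$.

(c) We call $f$ *$\alpha$-Hölder differentiable* at $z$ if $f(z+w)-f(z)-\varphi(w)=O(\|w\|^{1+\alpha})$ as $w\to0$, for some continuous linear functional $\varphi$.

At a point as in (c) we have $\Omega_f(z,r)=O(r^{1+\alpha})$. Second differences of saddle functions are nonnegative in the first variable and nonpositive in the second. Hence, for saddle functions $f$ and $g$,
$$\Omega_{f+g}\ge\Omega_f.\tag{2.1}$$

LEMMA 2.2. *Let $k\ge9$ and $m:=4^k$. There is an $m\times m$ matrix $M$ with entries $\pm1$ which has the following property. Whenever $I,J\subset\{1,\dots,m\}$ have at most $k$ elements each, there exist $i_0\notin I$ and $j_0\notin J$ with*
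$$M_{i_0j}=-1\quad(j\in J),\qquad M_{ij_0}=1\quad(i\in I).\tag{2.2}$$

PROOF. It suffices to treat sets of exactly $k$ elements. Choose the signs independently and uniformly. For fixed $I$ and $J$, the probability that no suitable $i_0$ exists is $(1-2^{-k})^{m-k}\le\exp(1-2^k)$, and the same holds for $j_0$. The total probability of failure is at most $2\cdot4^{2k^2}\exp(1-2^k)$, which is less than 1 for $k\ge9$. $\square$

For the rest of this section fix $p,q\in[2,\infty)$ and $0<\lambda\le1/48$, and set
$$\gamma:=\frac1{p+q-1},\qquad k:=\lfloor\lambda^{-2}\rfloor+1,\qquad m:=4^k.\tag{2.3}$$
A vector in $\mathbf R^m$ is *sparse* if it has at most $k$ nonzero coordinates. Define a norm on $\mathbf R^m$ by
$$N_p(u):=\max\{\langle\xi,u\rangle:\ \xi\text{ sparse},\ \|\xi\|_p\le1\},$$
and define $N_q$ in the same way.

THEOREM 2.3. *There is a saddle function $F$ on $\mathbf R^m\times\mathbf R^m$, with Lipschitz gradient, such that*
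$$|F(u,v)-F(u',v')|\le2N_p(u-u')+2N_q(v-v')\tag{2.4}$$
*everywhere, and such that whenever $N_p(u)\le1$ and $N_q(v)\le1$ at least one of the following holds.*

(a) *There is an index $i_0$ such that every $w\in\mathbf R^m$ with $w_{i_0}\ge6\lambda$ satisfies*
$$F(u+w,v)+F(u-w,v)-2F(u,v)\ge\tfrac34\lambda^{1+\gamma}.$$

(b) *There is an index $j_0$ such that every $w\in\mathbf R^m$ with $w_{j_0}\ge6\lambda$ satisfies*
$$F(u,v+w)+F(u,v-w)-2F(u,v)\le-\tfrac34\lambda^{1+\gamma}.$$

PROOF. We first define the game. Let $M$ be as in Lemma 2.2. For $\xi,\eta\in\mathbf R^m$ write $A:=\|\xi\|_p^p$ and $B:=\|\eta\|_q^q$, and let
$$L(\xi,\eta):=\sum_{i,j}M_{ij}|\xi_i|^p|\eta_j|^q+(A-B)\max\{A,B\}.$$
Considering the cases $A\le B$ and $A\ge B$ gives two further expressions:
$$L(\xi,\eta)=\sum_{i,j}(1+M_{ij})|\xi_i|^p|\eta_j|^q+(A-B)_+^2-B^2,\tag{2.5}$$
$$-L(\xi,\eta)=\sum_{i,j}(1-M_{ij})|\xi_i|^p|\eta_j|^q+(B-A)_+^2-A^2.\tag{2.6}$$
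By (2.5), $L$ is convex in $\xi$ and nondecreasing in each $|\xi_i|$. By (2.6), $-L$ is convex in $\eta$ and nondecreasing in each $|\eta_j|$. Thus the payoff
$$P_{u,v}(\xi,\eta):=\langle\xi,u\rangle-\lambda\|\xi\|_1-\langle\eta,v\rangle+\lambda\|\eta\|_1-L(\xi,\eta)$$
is concave in $\xi$ and convex in $\eta$.

Let $E_p$ be the convex hull of the sparse vectors $\xi$ with $\|\xi\|_p\le2$, and define $E_q$ likewise. These sets are compact and invariant under changes of sign of the coordinates. The minimax theorem allows us to define
$$F_0(u,v):=\max_{\xi\in E_p}\min_{\eta\in E_q}P_{u,v}(\xi,\eta)=\min_{\eta\in E_q}\max_{\xi\in E_p}P_{u,v}(\xi,\eta).$$
The first formula shows that $F_0$ is convex in $u$, and the second that it is concave in $v$. It satisfies (2.4) because each of the functions $(u,v)\mapsto P_{u,v}(\xi,\eta)$ does. We shall prove the alternative for $F_0$ without the factor $3/4$.

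Suppose that $N_p(u)\le1$ and $N_q(v)\le1$, and put
$$I:=\{i:|u_i|\ge\lambda\},\qquad J:=\{j:|v_j|\ge\lambda\}.$$
If $I$ had $k$ or more elements we would get $N_p(u)\ge\lambda k^{1-1/p}\ge\lambda\sqrt k>1$. So $I$, and similarly $J$, has at most $k-1$ elements. Choose $i_0\notin I$ and $j_0\notin J$ as in (2.2). Let $u'$ be $u$ with its $i_0$th coordinate replaced by $2\lambda$, and let $v'$ be $v$ with its $j_0$th coordinate replaced by $2\lambda$.

Let $(\xi,\eta)$ be a saddle point of $P_{u',v'}$ on the larger set $\{\|\xi\|_p\le2\}\times\{\|\eta\|_q\le2\}$, where $\xi$ maximizes and $\eta$ minimizes. If $|u'_i|<\lambda$ and $\xi_i\ne0$, then replacing $\xi_i$ by zero strictly increases the payoff. If $\xi_{i_0}<0$, so does changing its sign. The same reasoning applies to $\eta$. Therefore
$$\operatorname{supp}\xi\subset I\cup\{i_0\},\quad\operatorname{supp}\eta\subset J\cup\{j_0\},\quad a:=\xi_{i_0}\ge0,\quad b:=\eta_{j_0}\ge0.\tag{2.7}$$
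In particular $(\xi,\eta)$ lies in $E_p\times E_q$, and so is a saddle point on that set too. Denote its payoff by $V$.

The inequality $P_{u',v'}(0,\eta)\le P_{u',v'}(\xi,0)$ yields
$$A^2+B^2\le\langle\xi,u'\rangle+\langle\eta,v'\rangle\le2N_p(u')+2N_q(v')\le4(1+3\lambda)<16.$$
Since $p,q\ge2$, it follows that $\|\xi\|_p<2$ and $\|\eta\|_q<2$.

We next show that $a$ and $b$ cannot both be small. As the constraints are inactive, the right derivative of the payoff in $\xi_{i_0}$ is nonpositive, and that in $\eta_{j_0}$ is nonnegative. By (2.5), (2.6), (2.2) and (2.7) this says that
$$\lambda\le pa^{p-1}\Big[\sum_j(1+M_{i_0j})|\eta_j|^q+2(A-B)_+\Big]\le2pa^{p-1}\big[b^q+(A-B)_+\big],$$
$$\lambda\le qb^{q-1}\Big[\sum_i(1-M_{ij_0})|\xi_i|^p+2(B-A)_+\Big]\le2qb^{q-1}\big[a^p+(B-A)_+\big].$$
One of $(A-B)_+$ and $(B-A)_+$ is zero. Hence
$$\lambda\le2\max\{p,q\}\,\max\{a,b\}^{p+q-1}.$$
Because $2\max\{p,q\}\le2^{p+q-1}$, we conclude that
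$$\max\{a,b\}\ge\tfrac12\lambda^\gamma.\tag{2.8}$$

It remains to return from $(u',v')$ to $(u,v)$. Given $\eta'\in E_q$, let $\eta''$ be obtained by replacing its $j_0$th coordinate by the absolute value of that coordinate. Since $|v_{j_0}|\le v'_{j_0}$,
$$P_{u',v}(\xi,\eta')\ge P_{u',v'}(\xi,\eta'')\ge V.\tag{2.9}$$
In the same way $P_{u,v'}(\xi',\eta)\le V$ for all $\xi'\in E_p$. Consequently
$$F_0(u,v)\le V+\langle\eta,v'-v\rangle\le V+3\lambda b.\tag{2.10}$$

Let $\tilde\xi$ be $\xi$ with the sign of its $i_0$th coordinate changed. This change affects only the linear term of the payoff. So (2.9) gives, for every $w$,
$$F_0(u+w,v)\ge V+\langle\xi,u+w\rangle-\langle\xi,u'\rangle,$$
$$F_0(u-w,v)\ge V+\langle\tilde\xi,u-w\rangle-\langle\xi,u'\rangle.$$
Adding these and using (2.10) we obtain
$$F_0(u+w,v)+F_0(u-w,v)-2F_0(u,v)\ge2aw_{i_0}-4\lambda a-6\lambda b.\tag{2.11}$$
If $a\ge b$ and $w_{i_0}\ge6\lambda$, the right side is at least $2\lambda a$, which by (2.8) is at least $\lambda^{1+\gamma}$. This is (a).

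Exchanging the two players, and replacing $M$ by $-M^{T}$, changes only the sign of the payoff and preserves (2.2). Thus if $b\ge a$ the same computation gives (b).

Finally, let $F$ be the convolution of $F_0$ with a smooth probability density of small compact support. Then $F$ is a saddle function which satisfies (2.4) and has Lipschitz gradient. If the support is small enough, $|F-F_0|\le\lambda^{1+\gamma}/16$ everywhere, so second differences change by at most $\lambda^{1+\gamma}/4$. $\square$

REMARK 2.4. Only one coordinate of $w$ is restricted in (a) and (b). We may therefore compose $F$ with linear maps whose ranges have dimension far smaller than $m$. This is what gives polynomial dimension below.

**3. Euclidean spaces and general Banach spaces.** We isolate what is needed to carry $F$ into a given space.

DEFINITION 3.1. A *$(p,k)$-system* on $X$ is a family $\psi_1,\dots,\psi_m$ in $X^*$, with $m=4^k$, such that $\|\psi_i\|>1/8$ for all $i$ and
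$$\Big\|\sum_i\xi_i\psi_i\Big\|\le\|\xi\|_p$$
whenever $\xi$ has at most $k$ nonzero coordinates.

PROPOSITION 3.2. *Let $p,q\in[2,\infty)$ and $0<r\le1$. Put $\lambda:=r/48$ and define $\gamma$ and $k$ by (2.3). Suppose that $X$ has a $(p,k)$-system and $Y$ has a $(q,k)$-system. Then there is a 1-Lipschitz saddle function $f$ on $X\times Y$, whose derivative is Lipschitz and takes values in a finite-dimensional subspace, such that*
$$\Omega_f(z,r)\ge10^{-3}r^{1+\gamma}\qquad\text{whenever }\|z\|\le1.$$

PROOF. Let $\Psi x:=(\psi_i(x))_{i\le m}$, and define $\Psi'$ on $Y$ from the second system. Then $N_p(\Psi x)\le\|x\|$ and $N_q(\Psi'y)\le\|y\|$. Put
$$f(x,y):=\tfrac14F(\Psi x,\Psi'y).$$
By (2.4), $f$ is 1-Lipschitz, and its derivative has the stated properties.

If $\|(x,y)\|\le1$, Theorem 2.3 applies at $(\Psi x,\Psi'y)$. In case (a), choose $h\in X$ with $\|h\|=r$ and $\psi_{i_0}(h)\ge r/8=6\lambda$, and take $w:=\Psi h$. In case (b) do the same in $Y$. Since $\gamma\le1/3$ and $48^{4/3}<175$,
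$$\Omega_f((x,y),r)\ge\tfrac3{16}(r/48)^{1+\gamma}\ge10^{-3}r^{1+\gamma}.\qquad\square$$

THEOREM 3.3. *Let $0<r\le1$ and $n\ge(49/r)^4$. There is a 1-Lipschitz saddle function $f$ on $\ell_2^n\times\ell_2^n$ such that*
$$\Omega_f(z,r)\ge10^{-3}r^{4/3}\qquad\text{whenever }\|z\|\le1.$$

PROOF. Take $p=q=2$ in Proposition 3.2. Then $k\le(49/r)^2$, so $k^2\le n$. We must find a $(2,k)$-system on $\ell_2^n$, and we use the standard net argument (compare [1]).

Let $G$ be an $m\times n$ matrix of independent uniform signs. For fixed unit vectors $\xi$ and $x$, Hoeffding's inequality bounds the probability that $\langle\xi,Gx\rangle>3\sqrt n$ by $e^{-9n/2}$. Take a $\frac14$-net of the unit sphere of $\ell_2^n$ with at most $9^n$ points. For each set of $k$ coordinates take a $\frac14$-net, with at most $9^k$ points, of the unit vectors of $\ell_2^m$ supported on that set. The number of pairs $(\xi,x)$ so obtained is at most
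$$m^k\,9^k\,9^n\le4^n\,2^n\,9^n<e^{9n/2}.$$
Hence some $G$ satisfies $\langle\xi,Gx\rangle\le3\sqrt n$ for all these pairs.

The norm of a bilinear form is at most twice its maximum over two $\frac14$-nets. So $\|G^T\xi\|_2\le6\sqrt n\,\|\xi\|_2$ for every sparse $\xi$. The rows of $G/(6\sqrt n)$ have norm $1/6$ and form the required system. $\square$

For an infinite-dimensional Banach space $X$ let
$$\kappa(X):=\inf\{p\ge2:\ X^*\text{ has cotype }p\}\in[2,\infty].$$
The Maurey–Pisier theorem [9], applied to $X^*$, states that for every $l$ there are $\psi_1,\dots,\psi_l\in X^*$ with
$$\tfrac12\|\xi\|_{\kappa(X)}\le\Big\|\sum_i\xi_i\psi_i\Big\|\le\|\xi\|_{\kappa(X)}\qquad(\xi\in\mathbf R^l).\tag{3.1}$$
Thus $X$ has a $(p,k)$-system for every $k$ and every finite $p$ with $2\le p\le\kappa(X)$.

THEOREM 3.4. *Let $X$ and $Y$ be infinite-dimensional Banach spaces. Let $p$ and $q$ be finite, with $2\le p\le\kappa(X)$ and $2\le q\le\kappa(Y)$, and put $\gamma:=1/(p+q-1)$. Suppose that $\omega:(0,1]\to(0,\infty)$ satisfies $\liminf_{r\to0}\omega(r)/r^\gamma=0$. Then there is a 1-Lipschitz saddle function $f$ on $X\times Y$ such that*
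$$\limsup_{r\to0}\frac{\Omega_f(z,r)}{r\,\omega(r)}=\infty\qquad\text{for every }z\in X\times Y.\tag{3.2}$$
*Moreover $f$ is Fréchet differentiable, and its derivative is uniformly continuous and has relatively compact range.*

PROOF. For $n\ge1$ choose $r_n\le1/n$ with $\omega(r_n)\le4^{-n}r_n^\gamma$. Let $f_n$ be given by Proposition 3.2 at the scale $r_n/n$, normalized so that $f_n(0)=0$. Define
$$f(z):=\sum_{n\ge1}2^{-n}\,n\,f_n(z/n).$$
This is a 1-Lipschitz saddle function. The differentiated series $\sum2^{-n}f_n'(z/n)$ converges uniformly, and each of its terms is Lipschitz with relatively compact range. This proves the last assertion.

If $n\ge\|z\|$, then (2.1) gives
$$\Omega_f(z,r_n)\ge2^{-n}n\cdot10^{-3}(r_n/n)^{1+\gamma}\ge10^{-3}\,2^nn^{-\gamma}\,r_n\,\omega(r_n),$$
and (3.2) follows. $\square$

COROLLARY 3.5. *With $X$, $Y$ and $\gamma$ as in Theorem 3.4, some Lipschitz saddle function on $X\times Y$ is nowhere $\alpha$-Hölder differentiable for any $\alpha>\gamma$. The value $\gamma=1/3$ is available for every pair of infinite-dimensional Banach spaces.*

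PROOF. Take $\omega(r):=r^\gamma/\log(e/r)$. The choice $p=q=2$ is always permitted. $\square$

**4. The existence of smooth points.** We now show that the exponents in §3 are the right ones. Suppose that $0<s,t\le1$ and that, for some constant $K$,
$$\begin{aligned}\|x+h\|^{1+s}+\|x-h\|^{1+s}-2\|x\|^{1+s}&\le K\|h\|^{1+s}&&(x,h\in X),\\ \|y+h\|^{1+t}+\|y-h\|^{1+t}-2\|y\|^{1+t}&\le K\|h\|^{1+t}&&(y,h\in Y).\end{aligned}\tag{4.1}$$
This holds when the norms have moduli of smoothness of power types $1+s$ and $1+t$; see [3, (2.4)]. In Hilbert spaces it holds with $s=t=1$ and $K=2$. In this section
$$\gamma:=(1+1/s+1/t)^{-1},\tag{4.2}$$
which agrees with (2.3) when $p=1+1/s$ and $q=1+1/t$.

We use [3, Theorem 2.6] in the following form. Let $g:X\to(-\infty,\infty]$ be lower semicontinuous, let $\varepsilon,\ell>0$, and suppose that $g(x_0)<\inf g+\varepsilon$. Then there are a point $x_1$ with $\|x_1-x_0\|<\ell$ and a countable convex combination $\Delta$ of functions $\|\cdot-v_n\|^{1+s}$, with $(v_n)$ convergent, such that $g+\varepsilon\ell^{-1-s}\Delta$ attains its minimum at $x_1$.

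Balls $B(x,a)$ are open. For a saddle function $f$ and a subset $Q$ of its domain, let $o_1(Q)$ be the diameter of the set of all subgradients of $f$ in the first variable at points of $Q$. Let $o_2(Q)$ be the corresponding diameter for supergradients in the second variable.

LEMMA 4.1. *Assume (4.1). Let $f$ be a saddle function on $Q:=B(x_0,a)\times B(y_0,b)$ with $o_1(Q)\le S_1$ and $o_2(Q)\le S_2$, where $0<S_1,S_2<\infty$. Let $0<\theta\le1/8$ and $0<b'\le b$. Then there is $x_1$ with $\|x_1-x_0\|<a/4$ such that $Q':=B(x_1,\theta a)\times B(y_0,b')$ satisfies*
$$o_1(Q')\le128KS_1\theta^s+\frac{4S_2b'}{\theta a}.$$

PROOF. After subtracting a linear functional we may assume that $f$ is $S_1$-Lipschitz in $x$ and $S_2$-Lipschitz in $y$. Let $g$ equal $-f(\cdot,y_0)$ on the closed ball of radius $a/2$ about $x_0$, and $+\infty$ elsewhere. Apply the principle with $\varepsilon:=S_1a$ and $\ell:=a/4$. By (4.1), the resulting point $x_1$ satisfies
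$$f(x_1+h,y_0)+f(x_1-h,y_0)-2f(x_1,y_0)\le16KS_1a^{-s}\|h\|^{1+s}$$
for $\|h\|\le a/4$. If $\varphi$ is a subgradient of $f(\cdot,y_0)$ at $x_1$, it follows that for such $h$
$$0\le f(x_1+h,y_0)-f(x_1,y_0)-\varphi(h)\le16KS_1a^{-s}\|h\|^{1+s}.\tag{4.3}$$

Now let $(x,y)\in Q'$, let $x^*$ be a subgradient of $f(\cdot,y)$ at $x$, and let $\|h\|=\theta a$. Replacing $y$ by $y_0$ and then using both halves of (4.3), we get
$$(x^*-\varphi)(h)\le f(x+h,y)-f(x,y)-\varphi(h)\le2S_2b'+16KS_1a^{-s}(2\theta a)^{1+s}.$$
Hence $\|x^*-\varphi\|\le64KS_1\theta^s+2S_2b'/(\theta a)$, which proves the lemma. $\square$

PROPOSITION 4.2. *Assume (4.1) and put $C:=640K+16$. Let $f$ be a saddle function on $B(z_0,\rho)$ for which $o_1$ and $o_2$ on this ball are at most $S$, where $0<S<\infty$. Then for each $0<\delta\le1/8$ there is $z_1$ with $\|z_1-z_0\|<\rho/4$ such that $o_1$ and $o_2$ are at most $CS\delta$ on $B(z_1,\rho\delta^{1/\gamma})$.*

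PROOF. Write $z_0=(x_0,y_0)$. Apply Lemma 4.1 with $\theta:=\delta^{1/s}$ and $b':=\rho\delta^{1+1/s}$. This gives a set $Q'=B(x_1,\rho\delta^{1/s})\times B(y_0,b')$ with
$$o_1(Q')\le(128K+4)S\delta,\qquad o_2(Q')\le S.$$

Apply the lemma again, to $-f$ on $Q'$ with the variables exchanged. This time take $\theta:=\delta^{1/t}$, and shrink the radius in $X$ to $\theta b'=\rho\delta^{1/\gamma}$. We obtain $y_1$ with $\|y_1-y_0\|<b'/4$ such that, on the ball of radius $\rho\delta^{1/\gamma}$ about $z_1:=(x_1,y_1)$,
$$o_2\le128KS\delta+4(128K+4)S\delta=CS\delta.$$
This ball lies in $Q'$, so the bound for $o_1$ persists. $\square$

COROLLARY 4.3. *Assume (4.1). For every 1-Lipschitz saddle function $f$ on $X\times Y$ and every $0<r\le1$, there is $z$ with $\|z\|\le1$ and $\Omega_f(z,r)\le4Cr^{1+\gamma}$. In particular, for $0<r\le1$ and $n\ge(49/r)^4$,*
$$10^{-3}r^{4/3}\le\sup_f\ \inf_{\|z\|\le1}\Omega_f(z,r)\le10^4r^{4/3},$$
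*where $f$ ranges over the 1-Lipschitz saddle functions on $\ell_2^n\times\ell_2^n$.*

PROOF. Put $\delta:=(2r)^\gamma$. If $\delta>1/8$, then $\Omega_f(0,r)\le2r\le32r^{1+\gamma}$. Otherwise apply Proposition 4.2 on the unit ball with $S=2$. On $B(z_1,2r)$ both diameters are at most $2C\delta$, and so $\Omega_f(z_1,r)\le2C\delta r\le4Cr^{1+\gamma}$. In Euclidean spaces $4C=5184$, and the lower bound is Theorem 3.3. $\square$

THEOREM 4.4. *Suppose that $X$ and $Y$ have equivalent norms satisfying (4.1), and let $\gamma$ be given by (4.2). Then every saddle function has a dense set of points in its domain at which it is $\alpha$-Hölder differentiable for all $0<\alpha<\gamma$.*

PROOF. We work in the equivalent norms. A saddle function is locally bounded, hence locally Lipschitz. So every point of its domain is the centre of arbitrarily small balls $B(z_0,\rho_0)$ on which $o_1$ and $o_2$ have a finite bound $S$.

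Apply Proposition 4.2 repeatedly, with $\delta_n:=2^{-n-2}$ at step $n\ge1$. We obtain balls $B(z_n,\rho_n)$ with
$$\rho_n=\rho_{n-1}\delta_n^{1/\gamma}\le\rho_{n-1}/8,\qquad\|z_n-z_{n-1}\|<\rho_{n-1}/4,$$
on which both diameters are at most $SC^n(\rho_n/\rho_0)^\gamma$. The centres converge to a point $z$ with $\|z-z_n\|<\rho_n/2$ for all $n\ge0$.

Let $\varphi\in(X\times Y)^*$ consist of a subgradient of $f$ in the first variable and a supergradient in the second, both taken at $z$. Suppose that $\rho_{n+1}/2\le\|w\|<\rho_n/2$. Changing one variable at a time within $B(z_n,\rho_n)$ gives
$$|f(z+w)-f(z)-\varphi(w)|\le2SC^n(\rho_n/\rho_0)^\gamma\|w\|\le16S(2C)^n(2/\rho_0)^\gamma\|w\|^{1+\gamma}.$$
Since $1/\gamma\ge3$, we have $\log(\rho_0/\|w\|)\ge\log(\rho_0/\rho_n)\ge n^2$. Therefore $(2C)^n=O(\|w\|^{-\varepsilon})$ for every $\varepsilon>0$, and the theorem follows. $\square$

Define the *critical exponent* $\alpha(X,Y)$ to be the supremum of those $\alpha>0$ for which every saddle function on $X\times Y$ is somewhere $\alpha$-Hölder differentiable. If there are none, put $\alpha(X,Y):=0$.

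THEOREM 4.5. *Let $X$ and $Y$ be infinite-dimensional Banach spaces. Then*
$$\alpha(X,Y)\le\frac1{\kappa(X)+\kappa(Y)-1}\le\frac13.$$
*The first inequality is an equality if each of $X$ and $Y$ is a UMD space or a superreflexive Banach lattice. In that case the points of $\alpha$-Hölder differentiability of any saddle function are dense for every $0<\alpha<\alpha(X,Y)$.*

PROOF. The inequalities follow from Corollary 3.5, on letting $p$ or $q$ tend to infinity if the corresponding index is infinite.

If $X$ is a UMD space or a superreflexive lattice, then so is $X^*$, and $\kappa(X)$ is finite. For each $p>\kappa(X)$, the space $X^*$ then has an equivalent norm with modulus of convexity of power type $p$. For lattices this is in [8, §1.f]. For UMD spaces, cotype $p$ implies martingale cotype $p$ [6, §4.3], and Pisier's renorming theorem [11] applies. By duality $X$ has an equivalent norm with modulus of smoothness of power type $1+s$, where $p=1+1/s$.

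The same holds for $Y$ and each $q>\kappa(Y)$. Apply Theorem 4.4, and let $p$ and $q$ decrease to the two indices. $\square$

EXAMPLE 4.6. (a) Let $1<a,b<\infty$, with conjugate exponents $a'$ and $b'$. For infinite-dimensional Lebesgue spaces over arbitrary measures,
$$\alpha(L_a,L_b)=\frac1{\max\{2,a'\}+\max\{2,b'\}-1}.$$

(b) Let $2<a<\infty$. The product $\ell_a\times\ell_a$ is isomorphic to $\ell_a$, so its continuous convex functions have second order Fréchet expansions on a dense set [14, Theorem 1.4]. Nevertheless $\alpha(\ell_a,\ell_a)=1/3$. This space has no infinite-dimensional Hilbert quotient, so the conclusion cannot be reached by lifting an example from $\ell_2$ through a quotient map.

REMARK 4.7. (a) Theorem 3.4 excludes every rate which is $o(r^\gamma)$ along a sequence, and Theorem 4.4 supplies every exponent below $\gamma$. Neither covers the pointwise rate $O(r^\gamma)$.

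(b) In a general superreflexive space the best power type of smoothness need not be determined by the cotype of the dual. Our upper and lower bounds for $\alpha(X,Y)$ may then differ.

(c) We do not claim that the power 4 in Theorem 3.3 is optimal.

**5. Monotone operators.** Kenderov [7] proved that a maximal monotone operator on an Asplund space is single-valued and norm upper semicontinuous at a generic point of the interior of its domain. If $F$ is a differentiable saddle function, then $(\nabla_uF,-\nabla_vF)$ is monotone [12]. Theorem 2.3 therefore limits the rate of continuity in Kenderov's theorem, and it does so whether or not the space splits as a product.

THEOREM 5.1. *Let $X$ be an infinite-dimensional Banach space, let $p$ be finite with $2\le p\le\kappa(X)$, and put $\gamma:=1/(2p-1)$. Suppose that $\omega:(0,1]\to(0,\infty)$ satisfies $\liminf_{r\to0}\omega(r)/r^\gamma=0$. Then there is a uniformly continuous monotone map $T:X\to X^*$, with relatively compact range, such that*
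$$\limsup_{h\to0}\frac{\|T(x+h)-T(x)\|}{\omega(\|h\|)}=\infty\qquad\text{for every }x\in X.$$

PROOF. First fix $0<r\le1$, and let $F$ be given by Theorem 2.3 with $q=p$ and $\lambda=r/48$. Choose $2m$ functionals as in (3.1). Let $\Psi,\Psi':X\to\mathbf R^m$ have the first $m$ and the last $m$ of them as coordinates. Define
$$T_r(x):=\tfrac14\Psi^*\nabla_uF(\Psi x,\Psi'x)-\tfrac14\Psi'^*\nabla_vF(\Psi x,\Psi'x).$$
This map is monotone and Lipschitz, and takes values in a finite-dimensional subspace. By (2.4) it is bounded by 1.

Let $\|x\|\le1$, and suppose that case (a) of Theorem 2.3 holds at $(\Psi x,\Psi'x)$. The norm of $\psi_{i_0}$ on $\ker\Psi'$ equals its distance from the span of the last $m$ functionals, which is at least $1/2$ by (3.1). So there is $h\in\ker\Psi'$ with $\|h\|=r$ and $\psi_{i_0}(h)\ge6\lambda$. The convex function $g(\tau):=\frac14F(\Psi x+\tau\Psi h,\Psi'x)$ then satisfies
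$$\langle T_r(x+h)-T_r(x-h),h\rangle=g'(1)-g'(-1)\ge g(1)+g(-1)-2g(0)\ge10^{-3}r^{1+\gamma}.\tag{5.1}$$
In case (b) the same lower bound holds for a suitable $h\in\ker\Psi$.

Now choose $r_n$ as in the proof of Theorem 3.4, and put
$$T(x):=\sum_{n\ge1}2^{-n}\,T_{r_n/n}(x/n).$$
The series converges uniformly, so $T$ is monotone and uniformly continuous, with relatively compact range. Let $n\ge\|x\|$. Apply (5.1) to the $n$th term and monotonicity to the others. This gives $h$ with $\|h\|=r_n$ and
$$\langle T(x+h)-T(x-h),h\rangle\ge10^{-3}\,2^nn^{-\gamma}\,r_n\,\omega(r_n).$$
Hence one of the two numbers $\|T(x\pm h)-T(x)\|$ is at least $10^{-3}\,2^{n-1}n^{-\gamma}\omega(r_n)$. $\square$

COROLLARY 5.2. *A Banach space $X$ is finite-dimensional if and only if every monotone map $T:X\to X^*$ satisfies $\|T(x+h)-T(x)\|=O(\|h\|^\alpha)$ as $h\to0$, for some $x\in X$ and some $\alpha>1/3$.*

PROOF. In finite dimensions apply Mignot's theorem [10] to a maximal monotone extension of $T$. In infinite dimensions apply Theorem 5.1 with $p=2$ and $\omega(r):=r^{1/3}/\log(e/r)$. $\square$
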